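\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Dimensionality of Neural ODEs\\ for Representing Homeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang, Gao, Unterman and Arodz showed that a Neural ODE on $\R^{2p}$ can model any homeomorphism of $\R^p$ if the input is padded with zeros. We prove that $p+1$ dimensions suffice, and that this is optimal for every $p$. The representation is exact on all of $\R^p$, and the homeomorphism need not be smooth, Lipschitz or compactly supported. If the vector field may not depend on time, the optimal dimension is $p+3$ for every $p\ge3$, and $p+2$ for orientation-preserving maps. No constant number of extra dimensions suffices for homeomorphisms of subsets of $\R^p$: some need $\lceil 3p/2\rceil$ dimensions even to be approximated. Finally, on compact sets, every homeomorphism of $\R^p$ is approximated in dimension $p+1$ by an autonomous ODE with one hidden layer, and by an invertible residual network that repeats a single block.
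\end{abstract}

\section{Introduction}

An invertible network of dimension $q$ computes a homeomorphism $\phi$ of $\R^q$. To use it for a homeomorphism $h:\X\to\X$ with $\X\subset\R^p$ and $p\le q$, one appends $q-p$ zeros to the input. We say that the network \emph{realizes} $h$ if
\[
\phi(x,0)=(h(x),0)\qquad\text{for all }x\in\X .
\]
Running the network backwards then realizes $h^{-1}$. Some padding is unavoidable, as $x\mapsto-x$ on the line shows \cite{DDT19,ZGUA20}. This paper asks how much.

\subsection{Invertible Models}

\paragraph{Neural ODEs}
A Neural ODE \cite{CRBD18} transforms its input by solving $\dot x=f(x,t)$ for $t\in[0,1]$. As in \cite{ZGUA20,KK23}, we first let $f$ be arbitrary, and afterwards approximate it by a finite network. Call a field $f:\R^q\times[0,1]\to\R^q$ \emph{admissible} if it is continuous and through each point $(x_0,t_0)$ there passes exactly one maximal solution, defined on all of $[0,1]$. Write $\phi_t(x)$ for the solution that starts at $x$ at time $0$. A \emph{$q$-ODE-Net} is the time-one map $\phi_1$ of an admissible field. It is \emph{autonomous} if $f$ does not depend on $t$. We cannot require $f$ to be Lipschitz, since $\phi_1$ would then be Lipschitz too.

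\paragraph{Invertible Residual Networks}
A \emph{$q$-i-ResNet} \cite{BGC19} is a finite composition of blocks $\id+f_i$ on $\R^q$ with $\Lip(f_i)<1$.

\subsection{Our Contribution}

The main theorem of Zhang et al.\ \cite[Theorem 2]{ZGUA20} uses a time-dependent field in dimension $2p$. The later exact results for general targets that we know of also at least double the dimension. Kuehn and Kuntz \cite{KK23} represent maps $\R^p\to\R^p$ in dimension $2p$ using affine input and output layers. They also place the suspension flow of a smooth diffeomorphism in dimension $2p+2$, using nonlinear input and output layers.

Fewer dimensions are known to suffice for weaker goals. Diffeomorphisms can be approximated on compact sets by compositions of ODE-Nets and an affine map \cite{TTI20}, and by coupling flows with one padded coordinate \cite{LCF22}. Rouhvarzi and Kratsios \cite{RK25} approximate compactly supported homeomorphisms in dimension at least five by compositions of autonomous ODE-Nets. Liu, L\"u and Zuazua \cite{LLZ26} obtain exact interpolation of finitely many points by one autonomous flow.

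We determine the least dimension in which \emph{every} homeomorphism of $\R^p$ is realized \emph{exactly}.

\begin{center}
\begin{tabular}{llll}
\hline
Field & Homeomorphisms of $\R^p$ & Least dimension & Theorems\\
\hline
time-dependent & all & $p+1$ \ ($p\ge1$) & \ref{thm:lower}, \ref{thm:main}\\
autonomous & orientation-preserving & $p+2$ \ ($p\ge2$) & \ref{thm:autlower}, \ref{thm:aut}\\
autonomous & all & $p+3$ \ ($p\ge3$) & \ref{thm:autlower}, \ref{thm:aut}\\
\hline
\end{tabular}
\end{center}

The upper bounds hold for every $p\ge1$. We do not decide whether the autonomous ones are sharp for the small values of $p$ that the table omits.

The main step is Theorem \ref{thm:char}: for $q\neq4$, the $q$-ODE-Nets are exactly the orientation-preserving homeomorphisms of $\R^q$. This also describes which homeomorphisms of an arbitrary subset $\X$ can be realized in such a dimension. For compact subsets we show that the worst case lies between $\lceil3p/2\rceil$ and $2p$, and we leave its exact value open. Section \ref{sec:finite} draws the consequences for finite networks and i-ResNets.

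\section{Background on Fields, Isotopies, and Smoothing}

We write $\norm{\cdot}$ for the supremum of the Euclidean norm, and call $\norm f$ the \emph{speed} of a field $f$. Smooth means $C^\infty$. An \emph{isotopy} is a jointly continuous family of homeomorphisms $h_t$, $t\in[0,1]$, with $h_0=\id$. The \emph{support} of a homeomorphism or an isotopy is the closure of the set of points it moves. The support of a field is the closure of the set of $x$ with $f(x,t)\ne0$ for some $t$.

\subsection{Combining Admissible Fields}

We use Kamke's convergence theorem \cite[Theorem II.3.2]{Har64}: if continuous fields converge locally uniformly to an admissible field, and the initial points converge, then the solutions converge uniformly. In particular, the maps $\phi_t$ of an admissible field form an isotopy.

Fix a smooth bijection $\sigma$ of $[0,1]$ with $0<\sigma'\le2$ on $(0,1)$ and with all derivatives zero at both ends. To \emph{run $f$ on $[a,b]$} is to use the field
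\[
\frac{\sigma'(u)}{b-a}\,f(x,\sigma(u)),\qquad u=\frac{t-a}{b-a}.
\]
Its solutions are those of $f$, reparametrized, and it vanishes at $t=a$ and $t=b$. Running $m$ admissible fields of speed at most $S$ on consecutive intervals of length $1/m$ gives an admissible field of speed at most $2mS$. Its time-one map is the composition of the $m$ time-one maps, and it is smooth if all the fields are. The field $-f(x,1-t)$ has time-one map $\phi_1^{-1}$.

We will also combine infinitely many fields. Put $t_j=1-2^{-j}$.

\begin{lemma}\label{lem:glue}
Let $f_0,f_1,\dots$ be admissible fields on $\R^n$. Define $f$ by running $f_j$ on $[t_j,t_{j+1}]$ and setting $f(\cdot,1)=0$. Suppose that $f$ is continuous and that $\phi_t(x)\to g(x)$ as $t\to1$ for every $x$, where $g$ is a bijection of $\R^n$. Then $f$ is admissible, with time-one map $g$.
\end{lemma}
\begin{proof}
For $t<1$, the solutions are exactly the curves $\phi_t(x)$. Since $f$ is continuous, each extends to a solution on $[0,1]$ that ends at $g(x)$. Any solution through $(y,1)$ agrees with one of these curves before time $1$. Exactly one of them ends at $y$.
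\end{proof}

\subsection{Deforming and Smoothing Homeomorphisms}

The constructions rely on four published theorems.

\begin{itemize}
\item[(T1)] Every orientation-preserving homeomorphism of $\R^n$ is the end $h_1$ of an isotopy. This is the isotopy form of the stable homeomorphism theorem. It is classical for $n\le3$, due to Kirby \cite{Kir69} for $n\ge5$, and due to Quinn \cite{Qui82} for $n=4$.

\item[(T2)] For every isotopy $h_t$ of $\R^n$ and every compact set $K$, some compactly supported isotopy agrees with $h_t$ on $K$ for all $t$ \cite[Corollary 1.2]{EK71}.

\item[(T3)] Let $C\subset O$ and $D\subset V$ be subsets of $\R^n$, with $C$ compact, $D$ closed, and $O,V$ open. For every $\eta>0$ there is $\delta>0$ with the following property. If a homeomorphism $g$ has $\norm{g-\id}<\delta$ and $g=\id$ on $V$, then some homeomorphism $g'$ with compact support in $O$ has $\norm{g'-\id}<\eta$, $g'=g$ on $C$, and $g'=\id$ on $D$. Indeed, \cite[Theorem 5.1]{EK71} changes $g$ within a fixed compact subset of $O$ to a homeomorphism $g''$ that is close to the identity and fixes $C\cup D$ pointwise. Take $g'=g\circ(g'')^{-1}$.

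\item[(T4)] If $n\ne4$, a homeomorphism of $\R^n$ with compact support in an open cube is a uniform limit of smooth diffeomorphisms with compact support in that cube. For $n\le3$ see \cite{Moi77,Mun60}. For $n\ge5$ this is due to Munkres, Connell and Bing; see \cite[Lemma 2]{Mul14}. The isotopy assumed there always exists, by Alexander's trick.
\end{itemize}

\section{Representation of Homeomorphisms by Neural ODEs}

\subsection{The Shape of the Domain Can Force Many Extra Dimensions}

We begin with a lower bound that covers both architectures and allows arbitrary values in the extra output coordinates. The proof follows the differences of pairs of points, as in the classical deleted-product method \cite{Sko06}. Chu and Weinkove \cite{CW26}, building on Hwang \cite{Hwa23}, use projective spaces and odd homotopies to bound the width needed for certain non-injective targets. Our targets are invertible, so the obstruction has to come from the motion of the points.

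\begin{theorem}\label{thm:lower}
Let $n$ be an integer with $0\le n\le(p-1)/2$. There are a compact connected smooth domain $\X\subset\R^p$, a diffeomorphism $h$ of $\X$, and $\varepsilon>0$ with the following property. If $\phi$ is a $q$-ODE-Net or a $q$-i-ResNet, and the first $p$ coordinates of $\phi(x,0)$ are at distance less than $\varepsilon$ from $h(x)$ for all $x\in\X$, then $q\ge p+n+1$. For $n=0$, the domain is a ball and $h$ is a reflection.
\end{theorem}
\begin{proof}
By Whitney's theorem, $B=\R\mathrm P^n$ embeds smoothly in $\R^p$. Let $\nu$ be its normal bundle and $L$ its tautological line bundle. The bundle $\mathrm{Hom}(L,\nu)$ has rank $p-n>n$, so it has a smooth nowhere zero section. We may therefore regard $L$ as a subbundle of $\nu$. Let $R_b$ be the linear reflection of $\R^p$ that negates the line $L_b$. Take $\X$ to be a thin closed tube around $B$, and put
\[
h(b+v)=b+R_bv\qquad(b\in B,\ v\in\nu_b).
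\]
Since $R_b$ fixes the tangent space of $B$ at $b$, the derivative of $h$ at $b$ is $R_b$. Choose $\delta>0$ so that for all $b\in B$ and all unit vectors $u\in\R^p$ we have $b\pm\delta u\in\X$ and
\[
|h(b+\delta u)-h(b-\delta u)-2\delta R_bu|\le\delta .
\]
Set $\varepsilon=\delta/2$.

Let $\phi$ be as in the statement. It is the end of an isotopy $\phi_t$; for an i-ResNet, multiply every residual by $t$. The vector
\[
\frac{\phi_t(b+\delta u,0)-\phi_t(b-\delta u,0)}{2\delta}
\]
is nonzero and odd in $u$. At $t=0$ it equals $(u,0)$. At $t=1$ its first $p$ coordinates are at distance less than $1$ from $R_bu$, so the segment from it to $(R_bu,0)$ avoids zero. Appending this segment gives a homotopy $\Gamma_t(b,u)\in\R^q\setminus\{0\}$, odd in $u$, from $(u,0)$ to $(R_bu,0)$.

Form a rank-$p$ bundle $E$ over $B\times S^1$ from $B\times[0,1]\times\R^p$ by identifying $(b,1,u)$ with $(b,0,R_bu)$. Then $\Gamma$ is an odd, nowhere zero map on the sphere bundle of $E$. Equivalently, it is a nowhere zero section of the sum of $q$ copies of the tautological line bundle over the projective bundle $\mathrm P(E)$. If $\xi$ is the first Stiefel--Whitney class of that line bundle, it follows that $\xi^q=0$.

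It remains to show that $\xi^{p+n}\ne0$. We have $H^*(B\times S^1;\Z/2)=(\Z/2)[\alpha,\gamma]/(\alpha^{n+1},\gamma^2)$. The bundle $E$ is the sum of $L^\perp$ and the tensor product of $L$ with the M\"obius bundle. Its total Stiefel--Whitney class is therefore
\[
w(E)=\frac{1+\alpha+\gamma}{1+\alpha},\qquad\text{so}\qquad w(E)^{-1}=1+\gamma(1+\alpha+\dots+\alpha^n).
\]
By the projective bundle theorem, the mod $2$ cohomology of $\mathrm P(E)$ is free over that of the base with basis $1,\xi,\dots,\xi^{p-1}$, and $\sum_iw_i(E)\xi^{p-i}=0$. Let $c_j$ be the coefficient of $\xi^{p-1}$ in $\xi^{p-1+j}$. Then $c_0=1$ and $c_j=0$ for $j<0$. Multiplying the relation by $\xi^{j-1}$ gives $\sum_iw_i(E)c_{j-i}=0$ for $j\ge1$. Thus $\sum_jc_j=w(E)^{-1}$, and $c_{n+1}=\gamma\alpha^n\ne0$.
\end{proof}

With $n=0$, the theorem shows that homeomorphisms of $\R^p$ need at least $p+1$ dimensions. With $n=\lfloor(p-1)/2\rfloor$, it shows that homeomorphisms of compact subsets need at least $\lceil3p/2\rceil$.

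\subsection{Outside Dimension Four, Orientation Is the Only Obstruction}

By (T4), we can approach a compactly supported homeomorphism through a sequence of ever smaller smooth corrections. To reach it in finite time along a continuous field, we must make the corrections at speeds that tend to zero. The next two lemmas provide this control. The first uses rescaling, in the manner of Alexander's trick, to bound the speed independently of the map.

\begin{lemma}\label{lem:cube}
Let $n\neq4$, and let $g$ be a homeomorphism with compact support in an open cube $Q\subset\R^n$. Then $g$ is a uniform limit of time-one maps of smooth fields with compact support in $Q$ and speed at most $6\diam Q$.
\end{lemma}
\begin{proof}
By (T4) we may assume that $g$ is a smooth diffeomorphism. Center $Q$ at the origin, and let $Q'\subset Q$ be a closed concentric cube that contains the support of $g$. For a map $u$, write $u_\lambda(x)=\lambda u(x/\lambda)$.

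The maps $w=g_\lambda^{-1}\circ g$ tend uniformly to $g$ as $\lambda\to0$. So it suffices to obtain $w$ as a time-one map for each fixed $\lambda\in(0,1)$. As $\mu$ goes from $1$ to $\lambda$, the maps $g_\mu^{-1}\circ g$ form a smooth isotopy that is supported in $Q'$ and ends at $w$. Let $v$ be its velocity field. Then $w_\kappa$ is the time-one map of $\kappa v(x/\kappa,t)$. Fix $\kappa\in(0,1)$ so small that this field has speed at most $\diam Q$.

Choose a smooth $\chi:\R^n\to[0,1]$ with compact support in $Q$ and $\chi=1$ on $Q'$. Put $m(t)=1-(1-\kappa)t$. The field
\[
m'(t)\,\chi\!\left(\frac{x}{m(t)}\right)\frac{x}{m(t)}
\]
has compact support in $Q$ and speed at most $\diam Q$. It moves $x\in Q'$ along $m(t)x$, so its time-one map $c$ is multiplication by $\kappa$ on $Q'$. Hence $w=c^{-1}\circ w_\kappa\circ c$: this is immediate on $Q'$, and both sides are the identity elsewhere. Running the three fields in turn gives speed at most $6\diam Q$.
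\end{proof}

\begin{lemma}\label{lem:slow}
Let $n\ne4$, let $K$ be a compact subset of an open set $U\subset\R^n$, and let $\varepsilon>0$. There is $\delta>0$ such that every homeomorphism $g$ supported in $K$ with $\norm{g-\id}<\delta$ is a uniform limit of time-one maps of smooth fields with compact support in $U$ and speed at most $\varepsilon$.
\end{lemma}
\begin{proof}
We use the fragmentation argument of \cite{EK71}, arranged so that the number of factors is $N=2^n$ at every scale. Tile $\R^n$ by a grid of closed cubes of side $\ell$. Sort the cubes that meet $K$ into $N$ classes by the parities of their grid coordinates. Let $C_i$ be the union of the cubes in class $i$, and $O_i$ the union of the concentric open cubes of side $2\ell$. Within one class, these open cubes are disjoint. Take $\ell$ so small that they all lie in $U$ and have diameter at most $\varepsilon/(12N)$.

Let $Z_0$ be the union of the closed cubes that miss $K$, and put $Z_i=Z_{i-1}\cup C_i$, so that $Z_N=\R^n$. Write $Z[r]$ for the closed $r$-neighborhood of $Z$. Choose $\ell/2>r_0>\dots>r_N>0$ with $Z_0[r_0]\cap K=\emptyset$.

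Start from $g^{(0)}=g$, which is the identity on $Z_0[r_0]$. Given $g^{(i-1)}$ equal to the identity on $Z_{i-1}[r_{i-1}]$, apply (T3) to it with
\[
C=C_i[r_i],\quad O=O_i,\quad D=Z_{i-1}[r_i],\quad V=\operatorname{int}Z_{i-1}[r_{i-1}].
\]
Call the result $g_i$. Then $g^{(i)}=g_i^{-1}\circ g^{(i-1)}$ is the identity on $C\cup D=Z_i[r_i]$, and
\[
\norm{g^{(i)}-\id}\le\norm{g_i-\id}+\norm{g^{(i-1)}-\id}.
\]
None of the sets depends on $g$. Choosing the tolerances in (T3) backwards from $i=N$, we find $\delta$ for which all $N$ steps are possible. Since $g^{(N)}=\id$, we get $g=g_1\circ\dots\circ g_N$.

Each $g_i$ has compact support in $O_i$, and so preserves each of its cubes. Apply Lemma \ref{lem:cube} in these disjoint cubes and add the fields. This approximates $g_i$ arbitrarily well at speed at most $\varepsilon/(2N)$. Running the $N$ resulting fields in turn gives speed at most $\varepsilon$. The compositions converge uniformly to $g$, because each $g_i$ is uniformly continuous.
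\end{proof}

We now remove the error by successive corrections, as in the proof of the open mapping theorem.

\begin{lemma}\label{lem:compact}
Let $n\ne4$, and let $g$ be the end of an isotopy with compact support in an open set $U\subset\R^n$. Then $g$ is the time-one map of an admissible field with compact support in $U$.
\end{lemma}
\begin{proof}
Let $K_0$ be the support of the isotopy $g_t$. Choose compact sets $K_j\subset\operatorname{int}K_{j+1}$, all inside one compact subset of $U$. Let $\delta_j$ be given by Lemma \ref{lem:slow} for $K_j\subset\operatorname{int}K_{j+1}$ and speed $4^{-j}$. We may assume that $\delta_j\to0$.

For large $m$, each factor $g_{(i+1)/m}\circ g_{i/m}^{-1}$ of $g$ is supported in $K_0$ and is within $\delta_0$ of the identity. It suffices to treat one factor, so assume that $\norm{g-\id}<\delta_0$.

Put $e_0=g$. Suppose that $e_j$ is supported in $K_j$ and $\norm{e_j-\id}<\delta_j$. Choose a smooth field $f_j$, supported in $K_{j+1}$ and of speed at most $4^{-j}$, whose time-one map $u_j$ satisfies $\norm{e_j-u_j}<\delta_{j+1}$. Then $e_{j+1}=e_j\circ u_j^{-1}$ is supported in $K_{j+1}$ and is within $\delta_{j+1}$ of the identity. The induction continues, and
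\[
u_j\circ\dots\circ u_0=e_{j+1}^{-1}\circ g\longrightarrow g\qquad\text{uniformly}.
\]
Run $f_j$ on $[t_j,t_{j+1}]$. The speed on that interval is at most $2^{j+2}4^{-j}$, which tends to zero. So the combined field is continuous at $t=1$, and $\phi_t\to g$. Lemma \ref{lem:glue} completes the proof.
\end{proof}

To dispense with compact support, we use corrections that move off to infinity.

\begin{lemma}\label{lem:noncompact}
Let $n\neq4$, let $W\subset\R^n$ be open, and let $H_t$ be an isotopy of $\R^n$. Suppose there are isotopies $H^j_t$ with compact support in $W$ such that, on each compact set, $H^j_t=H_t$ for all $t$ once $j$ is large. Then $H_1$ is the time-one map of an admissible field that vanishes outside $W$.
\end{lemma}
\begin{proof}
For $j\ge1$, let $B_j$ be the closed ball of radius $j$ about the origin. After passing to a subsequence, $H^j_t=H_t$ for all $t$ on the compact set $\bigcup_\tau H_\tau^{-1}(B_{j+1})$. Put $B_0=\emptyset$ and $H^0_t=\id$.

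For $j\ge1$, the isotopy $H_t^{j+1}\circ(H^j_t)^{-1}$ fixes $B_{j+1}$ pointwise. So for every $j\ge0$ it has compact support in $W\setminus B_j$. By Lemma \ref{lem:compact}, its end is the time-one map of an admissible field $f_j$ supported in $W\setminus B_j$.

Run $f_j$ on $[t_j,t_{j+1}]$. On each bounded set the combined field vanishes for $t$ near $1$, so it is continuous. Also $\phi_{t_j}=H^j_1$. For fixed $x$ and large $j$ we have $\phi_{t_j}(x)=H_1(x)\in B_j$, and this point does not move after time $t_j$. Apply Lemma \ref{lem:glue}.
\end{proof}

\begin{theorem}\label{thm:char}
For $q\ne4$, a map $\R^q\to\R^q$ is a $q$-ODE-Net if and only if it is an orientation-preserving homeomorphism.
\end{theorem}
\begin{proof}
An ODE-Net is the end of an isotopy, so it preserves orientation. Conversely, (T1) gives an isotopy that ends at the given homeomorphism. Applying (T2) to an increasing sequence of balls verifies the hypothesis of Lemma \ref{lem:noncompact} with $W=\R^q$.
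\end{proof}

\subsection{One Extra Dimension Suffices for Every Homeomorphism of Euclidean Space}

A single extra coordinate takes care of both orientation and dimension four. For later use, we confine the motion to a slab. Fix a smooth $\beta:\R\to[0,1]$ with compact support in $(-1,1)$ and $\beta(0)=1$.

\begin{lemma}\label{lem:slab}
For every $p\ge1$, each orientation-preserving homeomorphism $h$ of $\R^p$ is realized by an admissible field $f(x,s,t)$ on $\R^p\times\R$ that vanishes for $|s|\ge1$. If $h$ is a smooth diffeomorphism, the field can be taken smooth.
\end{lemma}
\begin{proof}
Suppose first that $h$ is the time-one map of an admissible field $v$ on $\R^p$. For $p\ne4$ this holds by Theorem \ref{thm:char}. For a smooth diffeomorphism it holds in every dimension with $v$ smooth: the maps $(h(tx)-h(0))/t$ join $h-h(0)$ to its derivative at $0$, and the orientation-preserving affine group is connected. Put
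\[
f(x,s,t)=\bigl(\beta(s)\,v(x,\beta(s)t),\,0\bigr).
\]
Along a solution $s$ is constant, and $x$ either stays fixed or follows a solution of $v$ at the constant rate $\beta(s)$. So $f$ is admissible, and it realizes $h$.

Now let $p=4$. Take an isotopy $h_t$ that ends at $h$, by (T1). Take compactly supported isotopies $h^j_t$ that agree with it on the ball of radius $j$, by (T2). Apply Lemma \ref{lem:noncompact} in $\R^5$ with $W=\R^4\times(-1,1)$ and
\[
H_t(x,s)=(h_{t\beta(s)}(x),s),\qquad H^j_t(x,s)=(h^j_{t\beta(s)}(x),s).
\]
Since $H_1(x,0)=(h(x),0)$, the resulting field realizes $h$.
\end{proof}

\begin{theorem}\label{thm:main}
For every $p\ge1$ and every homeomorphism $h$ of $\R^p$, there is a $(p+1)$-ODE-Net $\phi$ with $\phi(x,0)=(h(x),0)$ for all $x\in\R^p$. For no $p$ can $p+1$ be replaced by $p$.
\end{theorem}
\begin{proof}
If $h$ preserves orientation, use Lemma \ref{lem:slab}. Otherwise write $h=h'\circ\rho$, where $\rho$ negates $x_1$ and $h'$ preserves orientation. A half turn of the $(x_1,s)$-plane takes $(x,0)$ to $(\rho(x),0)$. Follow it by the field for $h'$. Optimality is the case $n=0$ of Theorem \ref{thm:lower}.
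\end{proof}

For a general domain, realizability is now a question of extension alone.

\begin{corollary}
Let $h$ be a homeomorphism of a set $\X\subset\R^p$.
\begin{enumerate}
\item For $q\ge p$ with $q\ne4$, a $q$-ODE-Net realizes $h$ if and only if $(x,0)\mapsto(h(x),0)$ extends to an orientation-preserving homeomorphism of $\R^q$.
\item If $\X$ is compact and convex with nonempty interior, for example a cube, then $p+1$ dimensions suffice.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim follows from Theorem \ref{thm:char}. For the second, put the origin in the interior of $\X$. By invariance of domain, $h$ preserves $\partial\X$. Extend it to $\R^p$ by $h(rx)=rh(x)$ for $x\in\partial\X$ and $r\ge1$, and apply Theorem \ref{thm:main}.
\end{proof}

For closed $\X$, the bound $2p$ of \cite{ZGUA20} follows from a device of Klee \cite{Kle55}. Extend $h$ and $h^{-1}$ to continuous maps $F$ and $G$ on $\R^p$. Then apply in turn $(x,y)\mapsto(x,y+F(x))$, $(x,y)\mapsto(x-G(y),y)$ and $(x,y)\mapsto(y,-x)$, each of which is an ODE-Net. By Theorem \ref{thm:lower}, at least half of these $p$ extra coordinates are needed in the worst case.

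\section{Representation of Homeomorphisms by Autonomous Neural ODEs}

One usually removes time dependence by adding a clock coordinate. That coordinate ends at a nonzero value, so the result does not realize $h$. An autonomous realization must bring the subspace $P=\R^p\times\{0\}$ back to itself, and must apply $h$ again in each further unit of time.

\subsection{Autonomy Forces Further Dimensions}

The lower bounds hold for every continuous flow, that is, every continuous action $\Phi_t$ of $\R$ on $\R^q$. An autonomous admissible field generates such a flow.

Let $D$ be a Denjoy homeomorphism of the unit circle, obtained from an irrational rotation by blowing up one orbit into arcs $D^k(I)$, $k\in\Z$ \cite[Section 12.2]{KH95}. It preserves orientation, and collapsing the arcs gives a continuous semiconjugacy from $D$ to the rotation. The complement $\Omega$ of the open arcs is a Cantor set, and it is the $\omega$-limit set of every point.

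Call two distinct points of $\Omega$ an \emph{asymptotic pair} if the distance between their forward iterates tends to zero. The endpoints $a,b$ of $I$ form such a pair, since the arcs are disjoint. Rotations preserve distance, so the two points of any asymptotic pair are identified by the semiconjugacy. The asymptotic pairs are therefore exactly the pairs $D^k\{a,b\}$.

On $\R^p=\R^2\times\R^{p-2}$, with $r\ge0$ and $u$ in the unit circle, define
\[
h_+(ru,z)=(\sqrt r\,D(u),\ z/2),\qquad h_-(ru,z)=(\sqrt r\,D(u),\ \rho(z)/2),
\]
where $\rho$ negates the first coordinate of $z$. The homeomorphism $h_+$ is defined for $p\ge2$ and preserves orientation. The homeomorphism $h_-$ is defined for $p\ge3$ and reverses it. Both preserve the connected open set $P'=\{r>0\}\subset P$.

\begin{lemma}\label{lem:rigid}
Let $\Phi_t$ be a continuous flow on $\R^q$ whose time-one map realizes $h_+$ or $h_-$. If $x\in P'$ and $\Phi_\tau(x)\in P$, then $\tau$ is an integer.
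\end{lemma}
\begin{proof}
Identify $\Omega$ with $\Omega\times\{0\}$. Under $\Phi_1$, every point of $P'$ has $\omega$-limit set $\Omega$, and every other point of $P$ has $\omega$-limit set $\{0\}$. The homeomorphism $\Phi_\tau$ commutes with $\Phi_1$, so $\Phi_\tau(\Omega)$ is the $\omega$-limit set of $\Phi_\tau(x)$. This set is infinite, so it equals $\Omega$.

Being uniformly continuous on $\Omega$, the map $\Phi_\tau$ preserves asymptotic pairs. Hence $\Phi_\tau\{a,b\}=\Phi_k\{a,b\}$ for some integer $k$, and $\Phi_{2(\tau-k)}$ fixes both $a$ and $b$. If $\tau\ne k$, then $t\mapsto|\Phi_t(a)-\Phi_t(b)|$ is continuous, positive and periodic. It is then bounded away from zero, although it tends to zero along the positive integers. So $\tau=k$.
\end{proof}

\begin{theorem}\label{thm:autlower}
For $p\ge2$, no autonomous $q$-ODE-Net with $q\le p+1$ realizes $h_+$. For $p\ge3$, no autonomous $q$-ODE-Net with $q\le p+2$ realizes $h_-$.
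\end{theorem}
\begin{proof}
We can add coordinates that stay constant, so it suffices to treat the largest $q$ in each claim.

Suppose that a flow on $\R^{p+1}$ realizes $h_+$. By Lemma \ref{lem:rigid}, the map $(x,t)\mapsto\Phi_t(x)$ is injective on $P'\times(-\frac12,\frac12)$. Its image $U$ is open by invariance of domain. By the same lemma, the connected image of $P'\times(0,1)$ misses the hyperplane $P$, and so lies on one side of it. Since $\Phi_1(P')=P'$, the image of $P'\times(-1,0)$ is the same set. Thus $U$ lies in a closed half-space and contains points of its boundary. This is impossible for an open set.

Now suppose that a flow on $\R^{p+2}$ realizes $h_-$. Let $M$ be the mapping torus, the quotient of $P\times\R$ by $(x,t+1)\sim(h_-(x),t)$. Let $M'\subset M$ be the open subset that comes from $P'$. Both are connected nonorientable manifolds of dimension $p+1$. Define $F:M\to\R^{p+2}$ by $F[x,t]=\Phi_t(x)$.

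The map $F$ is proper. Indeed, for compact $K$, every point of $F^{-1}(K)$ has a representative with $t\in[0,1]$ and with $x$ in the compact set $\bigcup_{0\le\tau\le1}\Phi_{-\tau}(K)$. So $Y=F(M)$ is closed, and $Y'=Y\setminus F(M\setminus M')$ is open in $Y$. Lemma \ref{lem:rigid} gives $F^{-1}(F(m))=\{m\}$ for $m\in M'$. Hence $F^{-1}(Y')=M'$, and $F:M'\to Y'$ is a proper bijection, so a homeomorphism.

We use \v Cech cohomology with compact supports and integer coefficients. The composition
\[
H_c^{p+1}(M')\cong H_c^{p+1}(Y')\longrightarrow H_c^{p+1}(Y)\xrightarrow{\ F^*\ }H_c^{p+1}(M)
\]
is the map induced by the open inclusion $M'\subset M$. By Poincar\'e duality with twisted coefficients, it is an isomorphism $\Z/2\to\Z/2$. So $H_c^{p+1}(Y)$ has an element of order two. On the other hand, there is an exact sequence
\[
0=H_c^{p+1}(\R^{p+2})\longrightarrow H_c^{p+1}(Y)\longrightarrow H_c^{p+2}(\R^{p+2}\setminus Y).
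\]
The last group is free abelian on the components of $\R^{p+2}\setminus Y$. Thus $H_c^{p+1}(Y)$ has no torsion, a contradiction.
\end{proof}

\subsection{Three Extra Dimensions Suffice for Autonomous Neural ODEs}

We match these bounds by bending the time axis into a circle. This is the classical suspension construction. The slab in Lemma \ref{lem:slab} lets us extend the suspension to all of Euclidean space.

\begin{theorem}\label{thm:aut}
For every $p\ge1$, each homeomorphism $h$ of $\R^p$ is realized by an autonomous $(p+3)$-ODE-Net. If $h$ preserves orientation, $p+2$ dimensions suffice. In both cases, the field can be taken smooth if $h$ is a smooth diffeomorphism.
\end{theorem}
\begin{proof}
Let $f(z,s,t)$ be an admissible field on $\R^m\times\R$ that vanishes for $|s|\ge1$. Running it on $[0,1]$ makes it vanish at $t=0$ and $t=1$, so it extends periodically in $t$. Use polar coordinates about $(-2,0)\in\R^2$:
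\[
y=\bigl((2+s)\cos2\pi\theta-2,\ (2+s)\sin2\pi\theta\bigr),\qquad s>-2,\quad\theta\in\R/\Z .
\]
The equations
\[
(\dot z,\dot s)=f(z,s,\theta),\qquad\dot\theta=1
\]
define a continuous autonomous field on $\R^m\times\R^2$ away from the axis $y=(-2,0)$. For $s\le-1$ it is a rigid rotation, and we extend it across the axis as such.

Solutions are unique off the axis because $f$ is admissible, and near the axis because the field is smooth there. The region $s\le-1$ is invariant, hence so is its complement, and all solutions exist for all time. The new field is smooth if $f$ is. The point $y=0$ corresponds to $s=0$, $\theta=0$. So whenever $f$ takes $(z,0)$ to $(z',0)$, the new field takes $(z,0,0)$ to $(z',0,0)$ in unit time.

If $h$ preserves orientation, apply this with $m=p$ and the field of Lemma \ref{lem:slab}.

Otherwise write $h=h'\circ\rho$ as in Theorem \ref{thm:main}, and take $m=p+1$ and $z=(x,\zeta)$. First rotate the $(x_1,\zeta)$-plane through the angle $\pi\beta(s)$, keeping $s$ fixed. Then run the field of Lemma \ref{lem:slab} for $h'$ in the variables $(x,s)$, keeping $\zeta$ fixed. The combined field vanishes for $|s|\ge1$ and takes $(x,0,0)$ to $(h(x),0,0)$. The construction above turns it into an autonomous field on $\R^{p+3}$.
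\end{proof}

For smooth diffeomorphisms of $\R^p$, this lowers the dimension $2p+2$ of \cite{KK23} to $p+3$, and it replaces the nonlinear input and output layers by zero padding.

\section{Finite Networks with One Extra Dimension Are Universal Approximators}\label{sec:finite}

The extra cost of autonomy disappears if we allow an arbitrarily small error on a compact set.

\begin{theorem}
Let $h$ be a homeomorphism of $\R^p$, let $K\subset\R^p$ be compact, and let $\varepsilon>0$. Fix a Lipschitz activation function that is not a polynomial. There are a network $f_\Theta:\R^{p+1}\to\R^{p+1}$ with one hidden layer and an integer $N>\Lip(f_\Theta)$ such that
\[
|\phi(x,0)-(h(x),0)|<\varepsilon\qquad(x\in K)
\]
holds both for the autonomous ODE-Net $\phi$ with field $f_\Theta$ and for the i-ResNet $\phi=(\id+f_\Theta/N)^N$. For neither architecture does dimension $p$ suffice.
\end{theorem}
\begin{proof}
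We may assume that $K$ is a closed ball. Put $\eta=\varepsilon/4$. Approximate the field of Theorem \ref{thm:main} locally uniformly by smooth compactly supported fields. By Kamke's theorem, one of their time-one maps $\Psi$ satisfies $|\Psi(x,0)-(h(x),0)|<\eta$ on $K$. Then $e(x)=\Psi(x,0)+(0,\eta)$ is a smooth embedding of $K$ in the half-space $\{s>0\}$, and it is within $2\eta$ of $(h(x),0)$.

Any two smooth embeddings of a closed $p$-disc in a connected $(p+1)$-manifold without boundary differ by a compactly supported diffeomorphism \cite[Chapter 8, Theorem 3.1]{Hir76}. So some diffeomorphism $G$ with compact support in $\{s>0\}$ has $G(x,1)=e(x)$ on $K$. Let $V$ be the push-forward by $G$ of the constant field $(0,1)$. It is smooth, autonomous and Lipschitz. In unit time it takes $(x,0)=G(x,0)$ to $G(x,1)=e(x)$.

Networks with one hidden layer are dense in the continuous maps on compact sets \cite{LLPS93}. Choose $f_\Theta$ within $\delta$ of $V$ on the closed unit neighborhood of these trajectories, where $\delta\exp(\Lip V)<\min(\eta,1)$. By Gr\"onwall's inequality, its trajectories from $K\times\{0\}$ stay in that neighborhood and end within $\eta$ of $e(x)$.

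The field $f_\Theta$ is globally Lipschitz, so its Euler approximations $(\id+f_\Theta/N)^N$ converge uniformly on $K\times\{0\}$ to its time-one map. Take $N>\Lip(f_\Theta)$ so large that this last error is below $\eta$. The final claim is the case $n=0$ of Theorem \ref{thm:lower}.
\end{proof}

The training scheme of \cite{ZGUA20} pads the input and penalizes the padded outputs. For homeomorphisms of $\R^p$, it therefore remains universal when the $p$ padded coordinates are replaced by one. The theorem gives no bound on the size of $f_\Theta$ or on $N$.

\end{document}
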